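# Linear Fixed Effects Panels when Response Depends on Persistent Shocks: A Sharp Threshold for Root-$NT$ Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear two-way fixed effects models whose errors combine transitory noise with latent autoregressive components. Whether an outcome is observed may depend in an unknown way on the entire past and on the current values of these components. No selection equation or exclusion restriction is used. The probability of nonresponse, given the regressors and past response, is at most $q$. Let $D$ be the modulus of the product of the autoregressive roots. Suppose that units are i.i.d., $T/\log N\to\infty$, the dynamics are known, and the regressors are strictly exogenous, always observed, and sufficiently variable. Under moment bounds, the slope is then uniformly estimable at the rate $\sqrt{NT}$ if and only if $q<D^2$. Below this threshold, an explicit estimator is asymptotically normal, correctly centred, and asymptotically minimax with the exact constant. If transitory noise is allowed, assuming predetermined response changes neither the threshold nor the constant. For $q>D$, identification can fail. With unknown dynamics and predetermined regressors, the same construction gives valid tests below the threshold, and $\sqrt{NT}$-consistent local estimators under a rank condition.

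## 1 Introduction

Workers with low wage offers skip a year of work, and firms with low productivity skip a year of exporting. In both cases, a persistent shock drives the outcome and also decides whether it is recorded. Unit and time effects do not absorb such shocks.

Czarnowske and Stammann (2026) develop inference for two-way fixed effects estimators in unbalanced panels without modelling selection. Their Remark 3.1 (c) names the two things that their moment restriction excludes: serially correlated errors and selection on contemporaneous shocks. I ask whether inference without a selection model survives in the linear model when both are present.

The answer depends on a single number. Let the error be the sum of transitory noise and latent components with autoregressive roots $\rho_1,\dots,\rho_d$, and let $D=|\rho_1\cdots\rho_d|$. Response may depend on anything except future shocks and the current transitory noise, provided that the probability of nonresponse, given the regressors and past response, is at most $q$. For i.i.d. units, known dynamics, and strictly exogenous, fully observed regressors (Assumption 3.1), the results are as follows.

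| Nonresponse bound | Worst-case estimation of the slope |
|---|---|
| $q<D^2$ | The rate $\sqrt{NT}$ and the exact minimax constant are attained. |
| $q\ge D^2$ | No estimator attains the rate $\sqrt{NT}$. |
| $D^2<q\le D$ | The exponent of $NT$ in the rate is at most $1-\log D/\log q$. |
| $q>D$ | An interval of slopes is observationally equivalent for all $N,T$. |

The exponent is sharp in the model with one regressor, unit and time effects, and one stationary component.

Three implications stand out. First, persistence makes the correction possible. With unit effects and a root of $0.95$, nonresponse probabilities up to $0.9$ can be handled. Unit effects, unit-specific trends, and random walks have roots equal to one and leave the threshold unchanged.

Second, the components cannot be treated separately. Roots of $0.7$ and $0.6$ allow $q<0.49$ and $q<0.36$ on their own, but only $q<0.1764$ together.

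Third, if there is transitory noise, assuming predetermined response improves neither the threshold nor the minimax constant.

I also give inference for unknown dynamics and for regressors that are predetermined or recorded only together with the outcome. Tests require no identification condition. Point estimation requires a rank condition, which I verify in leading cases.

**Related literature.** Czarnowske and Stammann (2026) build on Fernández-Val and Weidner (2016). They cover nonlinear models and staggered designs, which I do not. Corrections for selection on current shocks usually follow Heckman (1979) in specifying a selection equation (Wooldridge 1995; Kyriazidou 1997; Fernández-Val and Vella 2011). Sasaki (2015) identifies dynamic models with selection nonparametrically by using proxies for the heterogeneity. Bonhomme, Dano, and Graham (2025) characterize feedback-robust moments in short panels with parametric outcome models.

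Martingale methods for endogenously observed processes are well established. Duffie and Glynn (2004) use a specified sampling intensity, Diggle, Farewell, and Henderson (2007) use martingale random effects to handle drop-out, and Baley and Blanco (2021) apply optional stopping to lumpy adjustment.

The main tool here comes from control over unreliable channels. The modified Riccati equation below, and the product-of-roots condition for mean-square stabilization, belong to that literature (Sinopoli et al. 2004; Elia 2005; Schenato et al. 2007). My contribution is to show that they determine the statistical limits of selection correction among all estimators, and to attain those limits with two-way effects and unknown response probabilities. Pairing a linear estimator with a hardest one-dimensional subfamily follows Donoho (1994).

**Outline.** Section 2 gives the model and the estimator, Section 3 the results, and Section 4 their limits. Appendix A proves the main results, using lemmas proved in Appendix B.

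**Notation.** $|\cdot|$ is the Euclidean norm, symmetric matrices are ordered in the positive semidefinite sense, and $\Phi$ is the standard normal distribution function. A matrix is *stable* if its spectral radius is below one. $C$ is a constant that does not depend on $N$, $T$, or the law of the data. Throughout, $p=1-q$.

## 2 Model and Estimator

For $i\le N$ and $t\le T$, let

$$
y_{it}=x_{it}'\beta+\gamma_t+c'z_{it}+v_{it},\qquad z_{it}=Az_{i,t-1}+u_{it}. \tag{2.1}
$$

Here $\beta\in\mathbb R^K$, the time effects $\gamma_t$ are unrestricted constants, $z_{it}\in\mathbb R^d$ is latent, and $v_{it}$ is transitory noise. The data are $(x_{it},s_{it},s_{it}y_{it})$, where $s_{it}\in\{0,1\}$ indicates response. Write

$$
D=|\det A|,\qquad F=(A')^{-1},\qquad \varphi(L)=\det(I-AL),
$$

with $L$ the lag operator. The *benchmark model* has $A=\operatorname{diag}(1,\rho)$, $0<|\rho|<1$, and $c=(1,1)'$. When the first coordinate of $u_{it}$ is zero, the first coordinate of $z_{it}$ is a conventional unit effect $\alpha_i$.

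The estimator uses weights built forward in time. Split the units into $G=\lfloor N/m\rfloor$ groups of size $m\ge2$, and discard the rest. Within a group, let $M_t$ subtract the mean among the respondents of period $t$ and set the entries of nonrespondents to zero. Thus $M_t$ is an orthogonal projection on $\mathbb R^m$, equal to zero if nobody responds.

Let $h=\lceil\sqrt{T\log(NT)}\rceil$ and $T_0=T-h$. Take a gain $k\in\mathbb R^d$ and a scalar instrument $\xi_{it}$ that is zero for $t>T_0$. Starting from $W_{i0}=0$, set

$$
V_{it}=FW_{i,t-1},\quad w_{it}=k'V_{it}+\xi_{it},\quad \omega_{it}=(M_tw_t)_i,\quad W_{it}=V_{it}-c\,\omega_{it}. \tag{2.2}
$$

For a vector of instruments, run (2.2) separately for each component. The arrays $\omega_t$, $V_t$, and $W_t$ sum to zero within each group. Since $V_{it}'A=W_{i,t-1}'$, summation by parts gives, for each group,

$$
\sum_{i,t}\omega_{it}(\gamma_t+c'z_{it}+v_{it})=U-\sum_iW_{iT}'z_{iT},\qquad U=\sum_{i,t}(V_{it}'u_{it}+\omega_{it}v_{it}). \tag{2.3}
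$$

The coefficient on $u_{it}$ is fixed before $s_{it}$ is realized. Hence $U$ has mean zero however response depends on $u_{it}$.

The vector $W_{it}$ is the outstanding exposure to the latent state. It grows during gaps, and each observation can offset it in one direction only. The task is to keep it under control, so that it dies out over the last $h$ periods.

Let $\Omega>0$ and $\sigma^2\ge0$ bound the variances of $u_{it}$ and $v_{it}$. For $P>0$, define

$$
R=F'PF,\quad \kappa=\sigma^2+c'Rc,\quad k=Rc/\kappa,\quad \mathcal R(P)=\Omega+R-p\kappa kk'. \tag{2.4}
$$

If $q<D^2$, the iterates of $\mathcal R$ from $\Omega$ converge to a fixed point (Lemma B.3). Let $P,R,\kappa,k$ refer to it. Filter each regressor backward from $b_{iT_0}=0$ by

$$
\tilde x_{it}=x_{it}-c'b_{it},\qquad b_{i,t-1}=A^{-1}(b_{it}+pk\tilde x_{it}), \tag{2.5}
$$

and set $\tilde x_{it}=0$ and $b_{it}=0$ for $t>T_0$. Use this gain in (2.2), with $\xi_{it}=\tilde x_{it}/\kappa$ and $m=\lfloor\sqrt N\rfloor$. The estimator and the information matrix are

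$$
\hat\beta=\Big(\sum_{i,t}\omega_{it}x_{it}'\Big)^{-1}\sum_{i,t}\omega_{it}y_{it},\qquad \mathcal I=\frac p{\kappa T}\sum_{t}\operatorname{Var}(\tilde x_{it}).
$$

## 3 Asymptotic Theory

### 3.1 Assumptions

**Assumption 3.1 (Sampling, Dynamics, and Response).** The quantities $A$, $c$, $q\in(0,1)$, $\Omega>0$, $\sigma^2\ge0$, $c_0>0$, and $C_0$ are fixed. The constant $C_0$ exceeds the fourth moments of $\mathcal N(0,\Omega)$ and $\mathcal N(0,\sigma^2)$.

(a) *Asymptotics*: $N\to\infty$ and $T/\log N\to\infty$.

(b) *Dynamics*: $A$ is invertible with spectral radius at most one, and $c,A'c,\dots,(A')^{d-1}c$ span $\mathbb R^d$.

(c) *Sampling and Timing*: Units are i.i.d. Each has sigma-algebras $\mathcal F_{t-1}\subset\mathcal F_t^-\subset\mathcal F_t$ such that $z_{i0}$ is $\mathcal F_0$-measurable, $(u_{it},s_{it})$ is $\mathcal F_t^-$-measurable, and $v_{it}$ is $\mathcal F_t$-measurable. Moreover, $\mathbb E[u_{it}\mid\mathcal F_{t-1}]=0$ and $\mathbb E[v_{it}\mid\mathcal F_t^-]=0$.

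(d) *Moments*: $\mathbb E[u_{it}u_{it}'\mid\mathcal F_{t-1}]\le\Omega$ and $\mathbb E[v_{it}^2\mid\mathcal F_t^-]\le\sigma^2$. The corresponding conditional fourth moments and $\mathbb E|z_{i0}|^4$ are at most $C_0$.

(e) *Response*: $\mathbb P(s_{it}=0\mid x_i,s_{i1},\dots,s_{i,t-1})\le q$, where $x_i=(x_{i1},\dots,x_{iT})$.

(f) *Regressors*: $x_i$ is $\mathcal F_0$-measurable, $|x_{it}|\le C_0$, and $T^{-1}\sum_{t>d}\operatorname{Var}(\varphi(L)x_{it})\ge c_0I$.

For each $T$, fix a law of $x_i$ that satisfies (f). Let $\mathcal P$ contain all laws with these regressors that satisfy Assumption 3.1, with any $\beta$ and $\gamma$.

Let $\mathcal P_{\mathcal N}\subset\mathcal P$ contain those with i.i.d. Gaussian shocks and with indicators that are i.i.d. Bernoulli$(p)$ given $x_i$. Shocks and indicators may still depend on each other. Call response *predetermined* if $s_{it}$ is independent of $(u_{it},v_{it})$ given $\mathcal F_{t-1}$.

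**Remark 3.1 (Assumption 3.1).**

(a) The spanning condition says that no coordinate of the state is redundant. Dependence between $z_{i0}$ and $x_i$ is unrestricted.

(b) Response may depend on $z_{it}$ and on all past outcomes, observed or not. If $v_{it}=0$, it may therefore depend on $y_{it}$ itself.

(c) Condition (e) involves only observed variables. It does not require a positive response probability at each value of the shock. For example, a unit may never respond when its shock is below the $q$-quantile. The condition does exclude permanent exit.

(d) Condition (f) says that the regressors retain variation after removing time effects and the paths $c'A^tz_{i0}$.

### 3.2 Below the Threshold

For a single group, let $\bar S=(mT)^{-1}\mathbb E\sum_{i,t}\omega_{it}x_{it}'$ and $\bar\Sigma=(mT)^{-1}\operatorname{Var}(U)$. For an estimator $\tilde\beta$, a contrast $\ell\ne0$, and $\zeta>0$, define

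$$
\operatorname{Risk}(\tilde\beta,\mathbb P)=\mathbb P\Big(\sqrt{NT}\,|\ell'(\tilde\beta-\beta)|>\zeta\sqrt{\ell'\mathcal I^{-1}\ell}\Big).
$$

**Theorem 3.1 (Asymptotic Distribution and Minimax Bound).** *Let Assumption 3.1 hold with $q<D^2$. Then $\bar S$, $\bar\Sigma$, $\mathcal I$, and $\mathcal I^{-1}$ are bounded for large $N$, uniformly over $\mathcal P$.*

*(a) Along any sequence in $\mathcal P$ with $(\bar S,\bar\Sigma,\mathcal I)\to(S,\Sigma,\mathcal I_\infty)$, the matrix $S$ is invertible and*

$$
\sqrt{NT}(\hat\beta-\beta)\xrightarrow{d}\mathcal N\big(0,S^{-1}\Sigma S'^{-1}\big),\qquad S^{-1}\Sigma S'^{-1}\le\mathcal I_\infty^{-1}.
$$

*The sandwich estimator clustered by group is consistent for this covariance matrix.*

*(b) For every $\ell$ and $\zeta$, with the infimum taken over all estimators,*

$$
\lim\ \sup_{\mathcal P}\operatorname{Risk}(\hat\beta,\mathbb P)=\lim\ \inf_{\tilde\beta}\ \sup_{\mathcal P}\operatorname{Risk}(\tilde\beta,\mathbb P)=2\Phi(-\zeta).
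$$

*(c) Part (b) remains true with $\mathcal P_{\mathcal N}$ in place of $\mathcal P$. If $\sigma^2>0$, it also remains true for the laws in $\mathcal P_{\mathcal N}$ with predetermined response.*

**Remark 3.2 (Theorem 3.1).**

(a) No bias correction is needed, and $N$ may grow faster than any power of $T$. No rank condition is placed on the selected sample. The proof shows that no admissible response rule can make $S$ singular.

(b) By part (b), $\ell'\hat\beta\pm\zeta(\ell'\mathcal I^{-1}\ell/NT)^{1/2}$ is asymptotically the shortest fixed-length interval with uniform coverage $1-2\Phi(-\zeta)$. Because $\Omega>0$, the class lets unit effects drift. Constant effects are covered, but optimality is claimed for the larger class.

(c) Take $d=1$, $A=\rho$, $c=1$, $\sigma^2=0$, and one serially independent regressor with unit variance. Solving (2.4) and (2.5) gives

$$
\mathcal I_\infty=\frac{p(\rho^2-q)}{\Omega}\Big(1+\frac{p^2}{\rho^2-q^2}\Big).
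$$

At $q=0$, this is the generalized least squares information $(1+\rho^2)/\Omega$. It vanishes as $q\uparrow\rho^2$.

### 3.3 At and Above the Threshold

**Theorem 3.2 (Limits of Selection Correction).** *Let Assumption 3.1 hold, and let $e^*=1-\log D/\log q$.*

*(a) If $q\ge D^2$, then for every $M>0$,*

$$
\inf_{\tilde\beta}\sup_{\mathcal P_{\mathcal N}}\mathbb P\big(\sqrt{NT}\,|\tilde\beta-\beta|>M\big)\to1 .
$$

*If $\sigma^2>0$, this holds even when response is required to be predetermined.*

*(b) If $D^2<q\le D$ and $e>e^*$, then $\inf_{\tilde\beta}\sup_{\mathcal P}\mathbb P(|\tilde\beta-\beta|>(NT)^{-e})\to1$.*

*(c) If $q>D$, there is $\epsilon_0>0$, independent of $N$ and $T$, such that one distribution of the data is generated within $\mathcal P$ by every $\beta$ with $|\beta|\le\epsilon_0$.*

*(d) In the benchmark model with $K=1$ and $\rho^2\le q<|\rho|$, for every $e<e^*$ there is an estimator with $\sup_{\mathcal P}\mathbb P(|\tilde\beta-\beta|>(NT)^{-e})\to0$.*

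**Remark 3.3 (Theorem 3.2).** Theorems 3.1 and 3.2 (a) show that uniform $\sqrt{NT}$-consistency is possible exactly when $q<D^2$. The laws constructed for (a)–(c) have no unit or time effects, and their response indicators are independent coin flips. The failure is therefore not an incidental parameter problem, and nothing in the response pattern reveals that selection is present.

### 3.4 Unknown Dynamics

Replace $x_{it}'\beta$ in (2.1) by a regression function $\mu_{it}(\theta^0)$, and let $A=A(\theta^0)$. Regressors and instruments are now needed only to evaluate $\mu_{it}$ and $\xi_{it}$ when $s_{it}=1$.

**Assumption 3.2 (Unknown Dynamics).** Assumption 3.1 (a), (c), and (d) hold, with $\mu_{it}$ and $\xi_{it}$ included in the i.i.d. sampling.

(a) $\theta^0$ is a fixed interior point of a closed ball $\Theta$. The map $A(\cdot)$ is infinitely differentiable, each $A(\theta)$ satisfies Assumption 3.1 (b), and $q<\min_\Theta D(\theta)^2$.

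(b) $\mu_{it}(\cdot)$ is twice continuously differentiable. The first two derivatives of $s_{it}\mu_{it}(\theta)$ and of $A(\theta)z_{it}$ are bounded on $\Theta$ by variables with uniformly bounded second moments.

(c) The instruments $\xi_{it}\in\mathbb R^{\dim\theta}$ are $\mathcal F_t^-$-measurable, have uniformly bounded fourth moments, and vanish for $t>T_0$. Given its earlier indicators and instruments, a unit's probability of nonresponse is at most $q$.

Let $p_m=p-(q-q^m)/(m-1)$. Fix $\lambda\in(0,1)$ and $m$ with $1-p_m\le\lambda^{2d}\min_\Theta D(\theta)^2$, which is possible by (a). At each $\theta$, run (2.2) with the gain $k^\circ$ given by

$$
H=\sum_{j\ge1}\lambda^{2j}(A')^jcc'A^j,\qquad \kappa^\circ=c'H^{-1}c,\qquad k^\circ=H^{-1}c/\kappa^\circ. \tag{3.1}
$$

For group $j$, let $\psi_j(\theta)=\sum_{i,t}\omega_{it}(\theta)\{y_{it}-\mu_{it}(\theta)\}$. Define $\bar\Sigma$ as before, and let $\Gamma$ have $l$-th column

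$$
-\frac1{mT}\,\mathbb E\sum_{i,t}\big\{\omega_{it}\,\partial_l\mu_{it}+V_{it}'(\partial_lA)z_{i,t-1}\big\}.
$$

Both are evaluated at $\theta^0$, and $V_{it}$ has one column per instrument.

**Theorem 3.3 (Inference with Unknown Dynamics).** *Let Assumption 3.2 hold and $\bar\Sigma\to\Sigma>0$.*

*(a) At $\theta^0$, $(\sum_j\psi_j)'(\sum_j\psi_j\psi_j')^{-1}(\sum_j\psi_j)\xrightarrow{d}\chi^2_{\dim\theta}$.*

*(b) Suppose also that $\Gamma$ converges to an invertible $\Gamma_\infty$. With probability tending to one, $\sum_j\psi_j(\theta)=0$ has exactly one solution $\hat\theta$ in a fixed neighbourhood of $\theta^0$, and*

$$
\sqrt{NT}(\hat\theta-\theta^0)\xrightarrow{d}\mathcal N\big(0,\Gamma_\infty^{-1}\Sigma\,\Gamma_\infty'^{-1}\big).
$$

*The sandwich estimator clustered by group is consistent.*

**Proposition 3.1 (Rank Condition).** *Let Assumption 3.2 hold in the benchmark model with $\mu_{it}=x_{it}'\beta$, $\theta=(\beta',\rho)'$, and bounded $\gamma_t$. Use $\xi_{it}=(x_{it}',s_{i,t-1}y_{i,t-1})'$ for $2\le t\le T_0$, and zero otherwise. Let $x_{it}$ be bounded and i.i.d. over time with nonsingular variance. Let the first component of $z_{it}$ be constant over time and the second stationary with positive variance. Let $x$, $v$, and the two components be mutually independent.*

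*Then the singular values of $\Gamma$ are bounded away from zero for large $T$ in each of two cases: (a) response is i.i.d. Bernoulli$(p)$ and independent of $(x,z,v)$; (b) response follows any admissible rule, and $q$ is sufficiently small for the given $\lambda$ and $m$.*

**Remark 3.4 (Theorem 3.3).** Inverting the test in (a) gives confidence sets that need no identification condition, as in Stock and Wright (2000). The theorem also covers the dynamic model

$$
y_{it}=\rho y_{i,t-1}+x_{it}'\beta+\alpha_i+\gamma_t+u_{it}
$$

with bounded, fully observed regressors. Solving backward gives the benchmark model with $\mu_{it}=\sum_{j=0}^{t-1}\rho^jx_{i,t-j}'\beta$ and $v_{it}=0$. Response may then depend on the current outcome, and lagged outcomes may be missing.

## 4 Concluding Remarks

In the linear two-way model with known dynamics, persistence can replace a selection equation at the rate $\sqrt{NT}$ exactly when the nonresponse bound is below the squared product of the roots.

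The results have several limits. They do not cover permanent exit, selection on the current transitory noise, or models in which the effects enter nonlinearly. With unknown dynamics, I prove neither efficiency nor global identification. With two or more stationary roots, I do not show that the exponent in Theorem 3.2 (b), or the boundary in part (c), is sharp.

## Appendix A: Proofs of the Main Results

The *reference law* has indicators that are i.i.d. Bernoulli$(p)$ given the regressors. The *uncentred recursion* is (2.2) for a single unit, with $\omega_t=s_tw_t$.

### Proof of Theorem 3.1

Boundedness follows from Lemmas B.3 and B.4. The latter applies because $R-p_m\kappa kk'\le P-\Omega/2$ for large $m$.

**Part 1 (Signal against variance).** Fix a unit vector $\ell$ and consider the scalar regressor $\ell'x_{it}$, written $x_{it}$ in this part. Subtracting its group mean in each period changes neither $\omega_{it}$ nor $\sum_i\omega_{it}x_{it}$. I therefore take $x_t$, $\tilde x_t$, and $w_t$ to sum to zero within the group.

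Let $x_{it}^0=\tilde x_{it}+c'b_{it}$, which equals $x_{it}$ for $t\le T_0$ and zero afterwards. Define

$$
J_t=\sum_i(W_{it}'RW_{it}-2b_{it}'W_{it}),\qquad Z_t=\sum_i\{V_{it}'(\Omega+R)V_{it}-2b_{it}'V_{it}\},
$$

and $\mathcal E_t=\sum_i(V_{it}'\Omega V_{it}+\sigma^2\omega_{it}^2)$. Substitute $W_{it}=V_{it}-c\omega_{it}$, and use $c'RV_{it}+\tilde x_{it}=\kappa w_{it}$ and $\omega_t'w_t=|\omega_t|^2$. This gives

$$
J_t+\mathcal E_t-2\omega_t'x_t^0=Z_t-\kappa|M_tw_t|^2 .
$$

Next, $W_{i,t-1}=A'V_{it}$, the equation $P=\mathcal R(P)$, and (2.5) give

$$
J_{t-1}=\sum_i\{V_{it}'PV_{it}-2(b_{it}+pk\tilde x_{it})'V_{it}\}=Z_t-p\kappa|w_t|^2+\frac p\kappa|\tilde x_t|^2 .
$$

Subtracting,

$$
J_t-J_{t-1}+\mathcal E_t-2\omega_t'x_t^0=\kappa\big(p|w_t|^2-|M_tw_t|^2\big)-\frac p\kappa|\tilde x_t|^2. \tag{A.1}
$$

The vector $w_t$ depends only on the regressors and earlier indicators. By Lemmas B.1 and B.4, the first term on the right has mean at most $C(p-p_m)m$. The second, summed over $t$, has mean $-(m-1)T\ell'\mathcal I\ell$.

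On the left, $J_0=0$ and $J_T\ge0$. Replacing $x^0$ by $x$ changes the mean of the sum over $t$ by at most $Cmh$. Finally, $\operatorname{Var}(U)\le\mathbb E\sum_t\mathcal E_t$. Since $m\to\infty$ and $h/T\to0$, uniformly over $\mathcal P$,

$$
\bar S+\bar S'\ge\mathcal I+\bar\Sigma-o(1)I. \tag{A.2}
$$

**Part 2 (Limit distribution).** By (A.2), $S+S'\ge\mathcal I_\infty+\Sigma>0$, so $S$ is invertible. Expanding $(S-\mathcal I_\infty)\mathcal I_\infty^{-1}(S-\mathcal I_\infty)'\ge0$ gives

$$
S\mathcal I_\infty^{-1}S'\ge S+S'-\mathcal I_\infty\ge\Sigma,
$$

which is the covariance bound.

Groups are i.i.d., $G\to\infty$, and $mG/N\to1$. Let $S_j=(mT)^{-1}\sum\omega_{it}x_{it}'$ for group $j$. By Lemma B.4, $S_j$ and $U_j/\sqrt{mT}$ have bounded moments of an order above two, and the terminal terms in (2.3) are negligible. The law of large numbers and Lyapunov's theorem give the limit distribution.

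The residual moment of group $j$, divided by $\sqrt{mT}$, equals $U_j/\sqrt{mT}-S_jO_p(G^{-1/2})$ up to its terminal term. Its average outer product therefore converges to $\Sigma$. This proves (a). Every sequence in $\mathcal P$ has a subsequence to which (a) applies, so $\limsup\sup_{\mathcal P}\operatorname{Risk}(\hat\beta,\mathbb P)\le2\Phi(-\zeta)$.

**Part 3 (Lower bound).** Let $\bar\beta=\mathcal I^{-1}\ell/(\ell'\mathcal I^{-1}\ell)^{1/2}$, so that $\bar\beta'\mathcal I\bar\beta=1$. Drop the unit index and put $\chi_t=\bar\beta'(x_t-\mathbb Ex_t)$.

Apply (2.5) to $\chi$ with $h=0$, and call the results $\tilde\chi_t$ and $b_t$. The filter is stable, so changing $h$ alters the sum of squares by $O(h)$. Hence $(p/\kappa)\sum_t\mathbb E\tilde\chi_t^2=T+o(T)$.

Under the reference law, run the uncentred recursion with $\xi_t=\tilde\chi_t/\kappa$, and set $n_t=b_t-RW_t$. Then

$$
n_t=b_t-RV_t+\kappa k\,s_tw_t,\qquad An_{t-1}=b_t+pk\tilde\chi_t-PV_t .
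$$

Using $P=\mathcal R(P)$ and $\kappa c'k=\kappa-\sigma^2$,

$$
n_t-An_{t-1}=\Omega V_t+(s_t-p)\kappa kw_t,\qquad s_t(\chi_t-c'n_t)=\sigma^2\omega_t. \tag{A.3}
$$

Let $\mathcal E=\sum_t(V_t'\Omega V_t+\sigma^2\omega_t^2)$. Identity (A.1) holds for the uncentred recursion, and its first right-hand term now has mean zero. Thus

$$
\mathbb E\mathcal E-2\,\mathbb E\sum_t\omega_t\chi_t=-T+o(T).
$$

By (A.3) and summation by parts,

$$
\sum_t\omega_t\chi_t=\sum_tV_t'(n_t-An_{t-1})-W_T'n_T+\sigma^2\sum_t\omega_t^2,
$$

which has mean $\mathbb E\mathcal E+O(1)$. Together, these give $\mathbb E\mathcal E=T+o(T)$. By Lemma B.4, $\mathcal E/T$ has a bounded moment of order above one. Its average over units therefore tends to one in probability.

Apply Lemma B.5 with $f_t=\Omega V_t$, $g_t=\kappa kw_t$, $r_t=\sigma^2\omega_t$, and $\epsilon=\tau/\sqrt{NT}$. It gives laws $\mathbb P_\epsilon\in\mathcal P_{\mathcal N}$, predetermined if $\sigma^2>0$, whose data distributions are within $o(1)$ of those under $\mathbb Q_\epsilon$. Under $\mathbb P_\epsilon$, $\sqrt{NT}\ell'\beta/(\ell'\mathcal I^{-1}\ell)^{1/2}=\tau$.

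In the larger experiment that reveals $(x,s,u,v)$,

$$
\log\frac{d\mathbb Q_\epsilon}{d\mathbb Q_0}=\epsilon\sum_{i,t}(V_{it}'u_{it}+\omega_{it}v_{it})-\frac{\epsilon^2}2\sum_i\mathcal E^{(i)} .
$$

Under $\mathbb Q_0$ and given $(x,s)$, the first sum is $\mathcal N(0,\sum_i\mathcal E^{(i)})$. The log-likelihood ratio is thus $\tau\Delta-\tau^2/2+o_p(1)$ with $\Delta\xrightarrow{d}\mathcal N(0,1)$.

For such experiments, the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) states that every estimator $\tilde\tau$ satisfies

$$
\sup_{\mathcal T\text{ finite}}\liminf\ \max_{\tau\in\mathcal T}\ \mathbb Q_\epsilon(|\tilde\tau-\tau|>\zeta)\ge2\Phi(-\zeta).
$$

The bound transfers to $\mathbb P_\epsilon$. With Part 2, this proves (b) and (c). $\square$

### Proof of Theorem 3.2

**Part 1 (A latent state that imitates the regressor).** Since $D^2\le q<1$, some eigenvalue of $A$ lies inside the unit circle. Restrict the model to the invariant subspace belonging to all such eigenvalues. This preserves $D$ and the spanning condition. Replace $\Omega$ by a smaller covariance matrix that is supported and positive definite on this subspace. I keep the notation $A,c,d,\Omega$ through Part 3.

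Take $\lambda\ge1$ with $\lambda A$ stable. Define $H,\kappa^\circ,k^\circ$ by (3.1), and write $|n|_H^2=n'Hn$ and $D_\lambda=\lambda^dD$. For $s\in\{0,1\}$, let

$$
\Lambda_sn=An-\frac{s-p}q\,k^\circ c'An .
$$

Since $c'k^\circ=1$, we have $c'\Lambda_1n=0$. Hence $\Lambda_1n$ is $H$-orthogonal to $k^\circ$. Also $|k^\circ|_H^2=1/\kappa^\circ$ and $\Lambda_0n=\Lambda_1n+k^\circ c'An/q$. By Lemma B.2,

$$
|n|_H^2=\lambda^2\Big\{|\Lambda_1n|_H^2+\frac{(c'An)^2}{\kappa^\circ D_\lambda^2}\Big\}.
$$

If $|n|_H=1$, there is therefore $\tau\in[0,1]$ with

$$
\lambda^2|\Lambda_1n|_H^2=1-\tau,\qquad \lambda^2|\Lambda_0n|_H^2=1-\tau+\tau D_\lambda^2/q^2. \tag{A.4}
$$

For $\nu\ge2$ and $s\sim\text{Bernoulli}(p)$, the moment $\mathbb E|\Lambda_sn|_H^\nu$ is convex in $\tau$. Evaluating it at the endpoints gives

$$
\mathbb E|\Lambda_sn|_H^\nu\le\lambda^{-\nu}\max\{1,q^{1-\nu}D_\lambda^\nu\}\,|n|_H^\nu. \tag{A.5}
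$$

Let $|\bar\beta|=1$, $\chi_t=\bar\beta'x_t$, and $\eta\in[0,1)$. Under the reference law, set $n_0=0$ and

$$
n_t=(1-\eta)\Lambda_{s_t}n_{t-1}+(s_t-p)k^\circ\chi_t/q .
$$

Then $c'n_t=\chi_t$ whenever $s_t=1$. In the notation of Lemma B.5,

$$
r_t=0,\qquad f_t=-\eta An_{t-1},\qquad g_t=k^\circ\{\chi_t-(1-\eta)c'An_{t-1}\}/q .
$$

**Part 2 (Proof of (a)).** Take $\lambda=1$ and $\eta>0$. By induction, $\mathbb E[n_t\mid x]=0$. The cross term in $\mathbb E|n_t|_H^2$ is linear in $n_{t-1}$ and hence vanishes. Since $q\ge D^2$, (A.5) gives

$$
\mathbb E|n_t|_H^2\le(1-\eta)^2\,\mathbb E|n_{t-1}|_H^2+C .
$$

Thus $\mathbb E|n_t|^2\le C/\eta$ and $\mathbb E|f_t|^2\le C\eta$, with $C$ independent of $\eta$. The Kullback–Leibler divergence of $\mathbb Q_\epsilon$ from $\mathbb Q_0$ is at most $CNT\epsilon^2\eta$.

For fixed $\eta$, some $\nu\in(2,4]$ satisfies $(1-\eta)^\nu\max\{1,q^{1-\nu}D^\nu\}<1$. By (A.5) and Minkowski's inequality, $\mathbb E|g_t|^\nu$ is bounded, so Lemma B.5 applies.

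Take $\epsilon_j=3Mj/\sqrt{NT}$ for $j=1,\dots,J$. The events $\{\sqrt{NT}|\tilde\beta-\epsilon_j\bar\beta|\le M\}$ are disjoint, so one has $\mathbb Q_0$-probability at most $1/J$. By Pinsker's inequality, its probability under $\mathbb P_{\epsilon_j}$ is at most $1/J+CMJ\sqrt\eta+o(1)$. Let $N\to\infty$, then $\eta\to0$, then $J\to\infty$.

**Part 3 (Proof of (b) and (c)).** Take $\eta=0$. For (b), choose $\nu>2$ with $e^*<1/\nu<e$. The first inequality is equivalent to $q^{1-\nu}D^\nu<1$. For $\lambda>1$ close to one, (A.5) is then a strict contraction, and $\mathbb E|g_t|^\nu\le C$. For (c), choose $\lambda>1$ with $D_\lambda\le q$. By (A.4), both $\Lambda_0$ and $\Lambda_1$ are strict contractions, so $|g_t|\le C$.

Draw $(x,s)$ from the reference law. Set $\beta=\epsilon\bar\beta$, $\gamma=0$, $v=0$, $z_0=0$, and

$$
u_t=u_t^*-\epsilon(s_t-p)g_t\mathbf 1\{|\epsilon g_t|\le c_1\},
$$

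where the $u_t^*$ are i.i.d. $\mathcal N(0,\Omega/2)$, independent of $(x,s)$. For small $c_1>0$, this law is in $\mathcal P$.

If no truncation occurs, the state differs from that for $\epsilon=0$ by $-\epsilon n_t$. This cancels $\epsilon\chi_t$ in every observed cell, so the data do not depend on $\epsilon$.

In (c), no truncation occurs for $|\epsilon|\le c_1/C$, uniformly in $\bar\beta$. In (b), the probability of any truncation is at most $CNT|\epsilon|^\nu$. This tends to zero for $\epsilon_j=3j(NT)^{-e}$, and the argument with disjoint events applies again.

**Part 4 (Proof of (d)).** Choose $a\in(1,2)$ with $e<1-1/a<e^*$. Then $q<|\rho|^a$.

*Step 1: one unit.* Consider the uncentred recursion under the reference law, with $\xi=0$ and $k'V=V^{(2)}+\eta(V^{(1)}-V^{(2)})$. Let $X=V^{(1)}-V^{(2)}$ at an observed date. Then $j$ periods later, up to the next observed date,

$$
V=\big((1-\eta)X,\,-\eta\rho^{-j}X\big)' .
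$$

The next value of $X$ is $X\{1+\eta(\rho^{-g}-1)\}$, where the gap $g$ is geometric. We have $\mathbb E|\rho|^{-ag}<\infty$ and $\mathbb E\rho^{-g}-1=(1-\rho)/(\rho-q)\ne0$. Differentiating at $\eta=0$ shows that $\mathbb E|1+\eta(\rho^{-g}-1)|^a<1$ for a small $\eta$ of suitable sign.

Summing over gaps, $\|v\|_*^a=\sum_{t\ge1}\mathbb E[|V_t|^a\mid V_1=v]$ is finite and defines a norm. It satisfies $\mathbb E\|V_2\|_*^a=\|v\|_*^a-|v|^a$. The recursion is therefore a strict contraction in $L^a$.

*Step 2: one group.* Let $\mathcal S$ be the set of respondents and $\bar w$ their mean. Centring subtracts $s_i\bar w$ from $s_iw_i$. If $\sum_iw_i=0$, then $|\mathcal S|\bar w=\sum_i(s_i-p)w_i$.

For martingale differences, $\mathbb E|\sum X_j|^a\le2\sum\mathbb E|X_j|^a$ (von Bahr and Esseen 1965). Use this when $|\mathcal S|\ge pm/2$, and Jensen's inequality otherwise:

$$
\mathbb E\big[|\mathcal S|\,|\bar w|^a\big]\le\big\{2(pm/2)^{1-a}+\mathbb P(|\mathcal S|<pm/2)\big\}\sum_i|w_i|^a .
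$$

The factor in braces tends to zero. For a large fixed $m$, recursion (2.2) with $\xi=0$ thus contracts the norm $(\sum_i\|V_i\|_*^a)^{1/a}$ in $L^a$ by a factor $\varrho<1$. By Jensen's inequality and Lemma B.1, $F(I-p_mck')$ is stable.

Centre the regressor within the group, filter it by (2.5) with this $k$ and with $p_m$, and use $\xi=\tilde x$. Then $\mathbb E|V_{it}|^a\le C$ and $\mathbb E|W_{iT}|^a\le C\varrho^{ah}$.

Summation by parts gives $\sum_t\omega_{it}c'b_{it}=-p_m\sum_tk'V_{it}\tilde x_{it}$. The conditional mean of $\omega_{it}$ is $p_m(k'V_{it}+\tilde x_{it})$. Hence

$$
\mathbb E\sum_{i,t}\omega_{it}x_{it}=p_m\,\mathbb E\sum_{i,t}\tilde x_{it}^2+O(h).
$$

By Lemma B.3, this is at least a positive multiple of $T$.

*Step 3: arbitrary response.* Consider the payoff

$$
\Pi=\sum_{i,t}\omega_{it}x_{it}-\delta\sum_{i,t}|V_{it}|^a-\varrho^{-ah}\sum_i|W_{iT}|^a .
$$

For small $\delta>0$ and large $T$, Step 2 gives weights with $\mathbb E\Pi\ge c_2T$ under the reference law, where $c_2>0$.

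Now maximize the reference expectation of $\Pi$, given the regressors, over all nonanticipating weights that vanish for nonrespondents and sum to zero in each period. The arrays $V$ and $W$ evolve as in (2.2). Backward induction in the state $V_t$ gives a measurable solution, because each stage problem is strictly concave and coercive.

Each stage value is nondecreasing in the set of respondents, because the feasible set grows with it. Under any law in $\mathcal P$, that set conditionally dominates its reference counterpart. By backward induction, the same optimal rule has $\mathbb E\Pi\ge c_2T$ throughout $\mathcal P$. In particular, $\mathbb E\sum\omega_{it}x_{it}\ge c_2T$.

Since $\sum|\omega_{it}x_{it}|\le C(\sum|V_{it}|+\sum|W_{iT}|)$, Young's inequality also gives

$$
\mathbb E\sum_{i,t}(|V_{it}|^a+|\omega_{it}|^a)\le CT,\qquad \mathbb E\sum_i|W_{iT}|^a\le CT\varrho^{ah}.
$$

Let $\tilde\beta=\sum\omega_{it}y_{it}/\sum\omega_{it}x_{it}$, with sums over all groups. By the law of large numbers, the denominator exceeds a positive multiple of $NT$ with probability tending to one. By the von Bahr–Esseen inequality, $\sum_jU_j=O_p((NT)^{1/a})$.

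Finally, $\max_i|W_{iT}|\le\varrho^{h/2}$ with probability tending to one, and $\sum_i|z_{iT}|=O_p(NT^d)$. The terminal terms are thus negligible. By (2.3), $\tilde\beta-\beta=O_p((NT)^{1/a-1})$ uniformly over $\mathcal P$. $\square$

### Proof of Theorem 3.3

By Lemma B.2, the hypothesis of Lemma B.4 holds uniformly on $\Theta$ with $P=P^\circ$, $\kappa=\lambda^2\kappa^\circ$, and $\varrho_0=\lambda^2$. Part (a) then follows from (2.3), Lyapunov's theorem, and the law of large numbers.

For (b), differentiate (2.2) in $\theta$. Each derivative of $V_t$ sums to zero within the group and obeys the same contracting recursion as $V_t$. Its forcing term is bounded by the instruments and derivatives of lower order.

By induction, the derivatives of $V_t$ and $\omega_t$ of each order $j$ are bounded in $L^\nu$, and those of $W_T$ are $O(h^j\varrho^h)$. Sobolev's inequality on $\Theta$ extends these bounds to suprema over $\theta$.

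Summation by parts with $A(\theta)$ gives

$$
\begin{aligned}
\psi_j(\theta)={}&\sum_{i,t}\omega_{it}(\theta)\{\mu_{it}(\theta^0)-\mu_{it}(\theta)+v_{it}\}\\
&+\sum_{i,t}V_{it}(\theta)'\big[u_{it}+\{A(\theta^0)-A(\theta)\}z_{i,t-1}\big]-\sum_iW_{iT}(\theta)'z_{iT}.
\end{aligned}
$$

The last term and its derivatives are uniformly negligible. Divide the other terms by $mT$. By Hölder's inequality, the suprema of their first two derivatives have bounded moments of order $2\nu/(\nu+2)>1$. At $\theta^0$, their derivative has mean $\Gamma$, because the terms that multiply $u_{it}$ and $v_{it}$ have mean zero.

Let $\bar\psi=(GmT)^{-1}\sum_j\psi_j$. By the law of large numbers, $\partial\bar\psi(\theta^0)\xrightarrow{p}\Gamma_\infty$, and $\sup_\Theta|\partial^2\bar\psi|\le C$ with probability tending to one. Also $\sqrt{NT}\bar\psi(\theta^0)\xrightarrow{d}\mathcal N(0,\Sigma)$.

With probability tending to one, $\theta\mapsto\theta-\Gamma_\infty^{-1}\bar\psi(\theta)$ is therefore a contraction of a small fixed ball around $\theta^0$ into itself. Its fixed point satisfies $\hat\theta-\theta^0=O_p((NT)^{-1/2})$, and a Taylor expansion gives the limit. Consistency of the sandwich estimator follows from the derivative bounds, as in Part 2 of the proof of Theorem 3.1. $\square$

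### Proof of Proposition 3.1

(a) Let $B=(I-p_mck^{\circ\prime})F$. It is stable by Lemma B.1, the contraction in Lemma B.4, and Jensen's inequality. The matrices $M_{t-j},\dots,M_t$ are independent of $(\xi_{t-j},x,z,v)$. For each instrument and each square-integrable function $Y_i$ of unit $i$'s $(x,z,v)$, Lemma B.1 therefore gives

$$
\mathbb E[W_{it}Y_i]=-p_m(1-1/m)\sum_{j=0}^{t-1}B^jc\,\operatorname{Cov}(\xi_{i,t-j},Y_i).
$$

For the instruments $x_{it}$, the $\rho$-column of $\Gamma$ is thus zero, and the $\beta$-block tends to $-p_m(1-1/m)\operatorname{Var}(x_{it})$.

For the last instrument, $\operatorname{Cov}(\xi_{i,t-j},z^{(2)}_{it})=p\rho^{j+1}\operatorname{Var}(z^{(2)}_{it})$. Its $\rho$-entry hence tends to a nonzero multiple of the second coordinate of $\varpi=(I-\rho B)^{-1}c$. This vector satisfies

$$
\operatorname{diag}(1-\rho,0)\,\varpi=c\,(1-\rho p_mk^{\circ\prime}F\varpi).
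$$

The second row shows that the factor in parentheses is zero. The first row then gives $\varpi^{(1)}=0$. Since $\varpi\ne0$, we have $\varpi^{(2)}\ne0$. The limit of $\Gamma$ is block triangular and invertible.

(b) Part (a) also applies to complete data. Compare the actual recursion with the complete-data recursion for the same $(x,z,v)$. The difference follows the stable complete-data recursion, with a forcing term that is bounded in $L^\nu$. This term vanishes unless some group member is missing at $t$ or $t-1$, which has probability at most $2mq$.

By Hölder's inequality, the differences in $V_t$ and $\omega_t$ are $O(q^{1/2-1/\nu})$ in $L^2$. By the Cauchy–Schwarz inequality, the difference in $\Gamma$ is of the same order. $\square$

## Appendix B: Auxiliary Lemmas

**Lemma B.1 (Centring).** *Let $s_1,\dots,s_m$ be independent with $\mathbb P(s_i=0)\le q$, and let $M$ be the associated projection. If $\sum_iw_i=0$, then $\mathbb E|Mw|^2\ge p_m|w|^2$. If all probabilities equal $q$, then $\mathbb EM=p_m(I-\iota\iota'/m)$, where $\iota$ is the vector of ones.*

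*Proof.* With equal probabilities, exchangeability and $M\iota=0$ make $\mathbb EM$ a multiple of $I-\iota\iota'/m$. Its trace is $\mathbb E(\sum_is_i-1)_+=mp-1+q^m=(m-1)p_m$. The inequality follows because $|Mw|^2=\min_b\sum_is_i(w_i-b)^2$ is nondecreasing in each $s_i$. $\square$

Lemma B.2 and the existence statement in Lemma B.3 are versions of known results in the control literature cited in Section 1.

**Lemma B.2 (Gramian Identities).** *Let $\lambda A$ be stable, define $H,\kappa^\circ,k^\circ$ by (3.1), and let $D_\lambda=\lambda^dD$ and $P^\circ=(H+cc')^{-1}$. Then $H>0$ and*

$$
H=\lambda^2A'(H+cc')A,\qquad (1+\kappa^\circ)^{-1}=D_\lambda^2,
$$

$$
F'P^\circ F=\lambda^2H^{-1},\qquad P^\circ=H^{-1}-(1-D_\lambda^2)\kappa^\circ k^\circ k^{\circ\prime}.
$$

*Proof.* Assumption 3.1 (b) gives $H>0$. The first identity follows from the series. Taking determinants, with $\det(H+cc')=(1+\kappa^\circ)\det H$, gives the second. Inverting the first gives the third. The fourth is the Sherman–Morrison formula. $\square$

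**Lemma B.3 (Gain and Filter).** *(a) If $q<D^2$, the iterates of $\mathcal R$ from $\Omega$ converge to a fixed point $P\ge\Omega$, and $F(I-pck')$ is stable.*

*(b) Let $F(I-\bar pck')$ be stable for some $k$ and $\bar p$, and use them in (2.5). Under Assumption 3.1, $b_{it}$ and $\tilde x_{it}$ are bounded, and the eigenvalues of $T^{-1}\sum_t\operatorname{Var}(\tilde x_{it})$ are bounded away from zero for large $N$.*

*Proof.* (a) We have

$$
V'\mathcal R(P)V=V'\Omega V+qV'RV+p\min_\omega\{\sigma^2\omega^2+(V-c\omega)'R(V-c\omega)\}.
$$

Thus $\mathcal R$ is monotone and $\mathcal R(P)\ge\Omega$. Choose $\lambda<1$ with $q\le D_\lambda^2$. Insert $P=\tau P^\circ$ and $\omega=k^{\circ\prime}V$. By Lemma B.2,

$$
V'\mathcal R(\tau P^\circ)V\le C|V|^2+\tau\lambda^2V'P^\circ V .
$$

For large $\tau$, this gives $\Omega\le\mathcal R(\tau P^\circ)\le\tau P^\circ$. The iterates increase and are bounded, so they converge. By continuity, the limit is a fixed point.

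The matrix $B=F(I-pck')$ is the mean of $F(I-sck')$ for $s\sim\text{Bernoulli}(p)$. Jensen's inequality gives $B'PB\le R-p\kappa kk'=P-\Omega$, so $B$ is stable.

(b) The backward recursion has matrix $A^{-1}(I-\bar pkc')$, with the same spectrum as $F(I-\bar pck')$. This gives boundedness.

Forward in time, $b_t=Ab_{t-1}-\bar pk\tilde x_t$ and $x_t=\tilde x_t+c'b_t$. By the Cayley–Hamilton theorem, $\varphi(L)x_t$ is a fixed linear combination of $\tilde x_t,\dots,\tilde x_{t-d}$ for $d<t\le T_0$. For a unit vector $\ell$, Assumption 3.1 (f) then gives $c_0T\le C\sum_t\operatorname{Var}(\ell'\tilde x_t)+Ch$. $\square$

**Lemma B.4 (Moment Bounds).** *Let Assumption 3.1 hold with bounded instruments that are functions of $x_i$, or let Assumption 3.2 hold. Suppose that $P>0$, $R=F'PF$, $\kappa\ge c'Rc$, and $k=Rc/\kappa$ satisfy $R-p_m\kappa kk'\le\varrho_0P$ for some $\varrho_0<1$. Write $\|V_t\|^2=m^{-1}\sum_i|V_{it}|^2$, and likewise for other arrays. There are $\nu\in(2,4]$, $\varrho<1$, and $C$, independent of $m$ and $T$, such that:*

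*(a) $\|V_t\|$, $\|w_t\|$, and $\|\omega_t\|$ have $\nu$-th moments at most $C$, and $\mathbb E\|W_T\|^\nu\le C\varrho^{\nu h}$. This also holds for the uncentred recursion, with $p$ in place of $p_m$ and any $h\ge0$.*

*(b) $\mathbb EU=0$, $\operatorname{Var}(U)\le\mathbb E\sum_{i,t}(V_{it}'\Omega V_{it}+\sigma^2\omega_{it}^2)$, and $\mathbb E|U|^\nu\le C(mT)^{\nu/2}$. Summed over all groups, $\mathbb E\sum_i|W_{iT}'z_{iT}|\to0$.*

*Proof.* (a) Write $V_{t+1}=\mathcal L_tV_t-FcM_t\xi_t$. The linear map $\mathcal L_t$ depends only on the period-$t$ indicators and acts on arrays that sum to zero. Let $\|V\|_P^2=m^{-1}\sum_iV_i'PV_i$. With $w_i=k'V_i$,

$$
m\|\mathcal L_tV\|_P^2=\sum_iV_i'RV_i-(2\kappa-c'Rc)|M_tw|^2\le\sum_iV_i'RV_i-\kappa|M_tw|^2 .
$$

Condition on the variables in the response assumption for all group members. They determine $V_t$, and the period-$t$ indicators remain independent. By Lemma B.1, the conditional mean of $\|\mathcal L_tV_t\|_P^2$ is at most $\varrho_0\|V_t\|_P^2$.

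Since $M_t$ is a projection, $\mathcal L_t$ has operator norm at most a constant $C_1$. The conditional $\nu$-th moment is therefore at most $\varrho^\nu\|V_t\|_P^\nu$, where $\varrho^\nu=C_1^{\nu-2}\varrho_0<1$ for $\nu$ close to two. By Minkowski's inequality,

$$
(\mathbb E\|V_{t+1}\|_P^\nu)^{1/\nu}\le\varrho\,(\mathbb E\|V_t\|_P^\nu)^{1/\nu}+C\,\mathbf 1\{t\le T_0\}.
$$

This proves (a). For the uncentred recursion, replace Lemma B.1 by $\mathbb E[sw^2]\ge pw^2$.

(b) Within period $t$, reveal $\mathcal F_t^-$ one unit at a time, and then $\mathcal F_t$ one unit at a time. By independence across units, the terms $V_{it}'u_{it}$ and $\omega_{it}v_{it}$ are martingale differences in this order. This gives the mean and the variance bound.

Burkholder's inequality bounds $\mathbb E|U|^\nu$ by a multiple of the moment of order $\nu/2$ of the sum of squared differences. Hence

$$
\mathbb E|U|^\nu\le CT^{\nu/2-1}\sum_t\mathbb E\Big[\Big(\sum_i|V_{it}|^2|u_{it}|^2\Big)^{\nu/2}+\Big(\sum_i\omega_{it}^2v_{it}^2\Big)^{\nu/2}\Big].
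$$

Apply Jensen's inequality with weights proportional to $|V_{it}|^2$ and $\omega_{it}^2$. By Assumption 3.1 (d) and part (a), each expectation is at most $Cm^{\nu/2}$.

Finally, $A^t=O(t^{d-1})$ gives $\mathbb E|z_{iT}|^2\le CT^{2d}$. The terminal terms thus have total mean at most $CNT^d\varrho^h$, which tends to zero because $h/\log(NT)\to\infty$. $\square$

**Lemma B.5 (Gaussian Submodels).** *Let $\chi_t=\bar\beta'x_t-\bar\gamma_t$ for constants $\bar\gamma_t$. Let $n_0$ be a bounded function of $x$, and let*

$$
n_t=An_{t-1}+f_t+(s_t-p)g_t,\qquad r_t=s_t(\chi_t-c'n_t),
$$

*where $f_t$ and $g_t$ are functions of $(x,s_1,\dots,s_{t-1})$. Suppose that $\mathbb E|g_t|^\nu\le C$ under the reference law for some $\nu\in(2,4]$.*

*Define $\mathbb Q_\epsilon$ as follows. Draw $(x,s)$ from the reference law. Given them, draw independent shocks $u_0\sim\mathcal N(0,\Omega)$, $u_t\sim\mathcal N(\epsilon f_t,\Omega)$, and $v_t\sim\mathcal N(\epsilon r_t,\sigma^2)$. Set $z_0=u_0$, $z_t=Az_{t-1}+u_t$, and $y_t=c'z_t+v_t$.*

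*For small $\epsilon$, there is $\mathbb P_\epsilon\in\mathcal P_{\mathcal N}$ with $\beta=\epsilon\bar\beta$ and $\gamma_t=-\epsilon\bar\gamma_t$ whose data distribution is within $C(NT|\epsilon|^\nu)^{1/2}$ of that under $\mathbb Q_\epsilon$ in total variation. If $\sigma^2>0$, response can be taken to be predetermined.*

*Proof.* **Part 1 (An auxiliary law).** Define $\tilde{\mathbb P}_\epsilon$ by (2.1) with the stated $\beta$ and $\gamma$, the reference law for $(x,s)$, and $z_0=u_0-\epsilon n_0$. Given $(x,s)$, let all shocks be independent Gaussians with variances $\Omega$ and $\sigma^2$. They are centred, except that $u_t$ has mean $-\epsilon(s_t-p)g_t$ for $t\ge1$.

The state $z_t+\epsilon n_t$ starts at $u_0$ and has innovations $\mathcal N(\epsilon f_t,\Omega)$. In observed cells,

$$
y_t=c'(z_t+\epsilon n_t)+v_t+\epsilon r_t .
$$

Hence $\tilde{\mathbb P}_\epsilon$ and $\mathbb Q_\epsilon$ give the same data distribution.

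If $\sigma^2>0$, one may instead shift $(u_{t-1},v_{t-1})$ by $-\epsilon(s_t-p)(A^{-1}g_t,-c'A^{-1}g_t)$, using an extra shock $v_0$. This leaves $y_{t-1}$ unchanged and has the same effect on $z_t,z_{t+1},\dots$. The data distribution is again the same.

In either version, a Gaussian block $Y_t$ with covariance $\Xi>0$ is shifted by $-\epsilon(s_t-p)\bar g_t$, where $|\bar g_t|\le C|g_t|$.

**Part 2 (Replacing the shift by selection).** Let $X_t=\epsilon\bar g_t'\Xi^{-1}Y_t$, and let $[X_t]$ be its truncation to $[-1/2,1/2]$. Under $\mathbb P_\epsilon$, keep the same outcome equations, let all shocks be independent centred Gaussians, and let

$$
\mathbb P_\epsilon(s_t=1\mid Y_t,\ x,\ \text{earlier blocks and indicators})=p-pq[X_t].
$$

By symmetry, $[X_t]$ has mean zero given $x$ and the earlier blocks and indicators. The indicators thus have the reference law, and $\mathbb P_\epsilon\in\mathcal P_{\mathcal N}$. In the second version, $s_t$ depends only on earlier shocks, so response is predetermined.

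Let $\delta_t^2=\epsilon^2\bar g_t'\Xi^{-1}\bar g_t$. Relative to $\text{Bernoulli}(p)\times\mathcal N(0,\Xi)$, under which $X_t\sim\mathcal N(0,\delta_t^2)$, the conditional densities of $(s_t,Y_t)$ under $\mathbb P_\epsilon$ and $\tilde{\mathbb P}_\epsilon$ are

$$
l_1=1-(s_t-p)[X_t],\qquad l_2=\exp\{-(s_t-p)X_t-(s_t-p)^2\delta_t^2/2\}.
$$

If $\delta_t\le1$, then $|l_1-l_2|\le C(X_t^2+\delta_t^2)e^{|X_t|}$. The Kullback–Leibler divergence is then at most $\mathbb E[(l_1-l_2)^2/l_2]\le C\delta_t^4$. If $\delta_t>1$, it is at most $C\delta_t^2$, because $1/2\le l_1\le3/2$. In both cases it is at most $C\delta_t^\nu$.

By the chain rule, the divergence for the full sample is at most $CNT|\epsilon|^\nu$. Pinsker's inequality completes the proof. $\square$
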